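# Byzantine Shortlist Voting: Nearly Tight Deterministic Bounds for a Constant Fraction of Faults

Claude

*Autonomous unpublished manuscript*

## Abstract

In Byzantine preferential voting, each of $n$ nodes ranks $m$ candidates, and up to $t<n/3$ nodes are Byzantine. A ranking is Pareto-valid if it respects every pair on which the correct nodes are unanimous. When $n\le mt$, no protocol can guarantee such a ranking. We study how much is gained by agreeing on a shortlist of $L$ rankings, of which only the best one counts.

For deterministic synchronous protocols and a fixed ratio $n/t>3$, we answer this question up to logarithmic factors. A suitable list of inputs always contains a ranking that reverses $O(m^2/L)$ unanimous pairs. Our main result is that, for $2\le L\le t/2$ and $m$ at least a large constant times $\sqrt L\log^2L$, there is a profile on which every list can be made to reverse $\Omega(m^2/(L\log^4L))$ unanimous pairs in each of its members. The members may be arbitrary rankings. Consequently, the list length needed to guarantee a Pareto-valid member lies between $\Omega(\min\{t,m^2/\log^4m\})$ and $O(\min\{t,m^2\})$. The classical Condorcet cycle gives a lower bound that is only linear in $m$.

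## 1 Introduction

A committee that cannot settle on one proposal often passes on a shortlist. The final choice is then made later, perhaps after an audit has shown which ballots were genuine. A shortlist is useful if it is short and certain to contain an acceptable proposal.

Melnyk, Wang and Wattenhofer [15] introduced Byzantine agreement on rankings, together with a natural meaning of "acceptable". Their condition, *Pareto-Validity*, asks the output to rank $c$ above $c'$ whenever all correct nodes do. A single output cannot always meet this condition once there are $n/t$ candidates. A list can, since one of any $t+1$ inputs comes from a correct node. However, that list grows with the electorate. The known obstruction, a Condorcet cycle, only rules out lists of length about $mt/n$. One might hope that a protocol which builds compromise rankings can get close to this length.

In this paper we show that it cannot when a constant fraction of the nodes may be Byzantine and the electorate is large. Section 2 defines the problem, with $k=n/t$. In Section 4 we select $L$ input rankings, one of which reverses $O(m^2\log k/(kL))$ unanimous pairs. Section 5 contains the main result, a lower bound for all deterministic protocols. For fixed $k$, $2\le L\le t/2$ and sufficiently many candidates, it matches the algorithm up to a factor $O(\log^4L)$.

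For fixed $k$, this locates a threshold near $m=\sqrt t$. With $o(\sqrt t)$ candidates, a list of length $o(t)$ can guarantee a Pareto-valid member. With a sufficiently large multiple of $\sqrt t\log^2t$ candidates, the trivial list of $t+1$ inputs cannot be shortened by even one percent for large $t$. Our bounds are asymptotic, and the constant in the lower bound is large.

## 2 Background and Motivation

Let $V$ be a set of $n$ nodes in a synchronous complete network. At most $t$ of them are Byzantine, where $1\le t<n/3$, so $k=n/t>3$. A *profile* assigns to each node $v$ a strict ranking $r_v$ of $m\ge2$ candidates. We write $\log$ for the binary logarithm and $[q]$ for $\{1,\dots,q\}$.

**Definition 1 (Pareto error).** Given a profile, a set $S\subseteq V$ and a ranking $r$, let
$$\operatorname{err}(r,S)=\bigl|\{(c,c') : \text{every } v\notin S \text{ ranks } c\succ c', \text{ and } r \text{ ranks } c'\succ c\}\bigr|.$$

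If $S$ is the set of Byzantine nodes, then $r$ is Pareto-valid exactly when $\operatorname{err}(r,S)=0$.

**Definition 2 (Shortlist agreement).** In an *$L$-list protocol*, all correct nodes terminate with the same nonempty list of at most $L$ rankings. The error of an execution is the smallest Pareto error of a member of this list. We denote by $\operatorname{Err}(L)$ the least worst-case error of a deterministic $L$-list protocol, and by $L^*$ the least $L$ with $\operatorname{Err}(L)=0$.

Both quantities depend on $n$, $t$ and $m$. We do not restrict communication or local computation, so the problem is a combinatorial one.

**Lemma 1.** *With $\mathcal P$ ranging over profiles and $\mathcal L$ over nonempty lists of at most $L$ rankings,*
$$\operatorname{Err}(L)=\max_{\mathcal P}\ \min_{\mathcal L}\ \max_{|S|\le t}\ \min_{r\in\mathcal L}\ \operatorname{err}(r,S).$$

*Proof.* Run a protocol on $\mathcal P$ without faults, and let $\mathcal L$ be its output. For any $S$ with $|S|\le t$, the output is the same if the nodes of $S$ are Byzantine and simulate correct nodes with their rankings from $\mathcal P$. This proves "$\ge$".

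Conversely, interactive consistency [19] lets the correct nodes agree on a profile in which the entry of every correct node is its input. Malformed entries are replaced by a default ranking. All correct nodes then choose the same optimal list for this profile. $\square$

The case of a single ranking follows from the classical theory of supermajority voting. We include the short argument.

**Theorem 1 (after Greenberg [9] and Nakamura [17]).** *$L^*=1$ if and only if $n>mt$.*

*Proof.* Let $n>mt$, and draw an arc $(c,c')$ if at most $t$ nodes rank $c'\succ c$. A simple cycle has at most $m$ arcs, so some node would agree with all of them. The digraph is therefore acyclic, and any topological order is Pareto-valid for every $S$ with $|S|\le t$.

Let $n\le mt$. Split the nodes into $m$ groups of size at most $\lceil n/m\rceil\le t$. With indices modulo $m$, give group $i$ the ranking $c_{i+1}\succ c_{i+2}\succ\dots\succ c_i$. Every ranking reverses some pair $c_i\succ c_{i+1}$, and this pair is unanimous outside group $i$. $\square$

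Theorem 3 of the arXiv version of [15] asserts Pareto-Validity for $t<n/3$ and every $m$. That statement needs the additional hypothesis $n>mt$, and it fails for $n=m=4$, $t=1$. Its proof excludes only cycles of length three. We do not rely on it.

The cyclic profile above also defeats every list of length at most $t/\lceil n/m\rceil$, which is about $m/k$ for large $n$. It cannot give a superlinear bound, since it contains only $m$ different rankings.

## 3 Related Work

Byzantine agreement and interactive consistency go back to Pease, Shostak and Lamport [19]. Melnyk, Wang and Wattenhofer [15] extended the problem to rankings and also studied approximations of the Kemeny median. The closest later work is by Wood, Mendes and Pulaj [21]. They use cyclic profiles to prove that set agreement and approximate agreement are incompatible with respecting unanimous pairs. In their tasks the decisions may differ, but each must be valid. In ours the nodes agree on a list, and one member must be valid.

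Pareto-Validity is a case of convex validity in an abstract convexity space. There, the resilience of agreement on a single value is governed by the Helly number [5, 6, 18]. Condorcet cycles also obstruct fair transaction ordering, where they are handled by batching [11] or by bounding how far a transaction is displaced [12]. The idea of returning a list with one good member is familiar from list-decodable learning [4].

A list with error zero is closely related to a weak $\varepsilon$-net [10]. For Euclidean convex sets, lower bounds are known both in high dimension [14] and for small $\varepsilon$ [2, 3]. Moran and Yehudayoff [16] treat abstract convexity spaces, with linear extensions of posets as one of their examples. Their general lower bound is linear in the Radon number, which for rankings is $O(m\log m)$ (see Appendix B). A union bound gives nets of size $O(m^2)$ for fixed $\varepsilon$. To our knowledge, the exponent of $m$ had not been determined. Corollary 3 shows that it is two.

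Our proofs use several standard tools. The upper bound combines an auxiliary random sample, in the spirit of [10], with the fingerprints of the container method [1, 13, 20]. The lower bound uses perfect hash families [8] and the usual divide-and-conquer scheme for leave-one-out products.

## 4 A Deterministic Algorithm for Shortlists

Algorithm 1 only selects among the submitted rankings. Its local computation is an exhaustive search.

> **Algorithm 1: Shortlist agreement (for $t<n/3$).** Each node does the following.
>
> 1. Obtain the common profile $(r_v)_{v\in V}$ by interactive consistency.
> 2. Find the lexicographically first $(v_1,\dots,v_L)\in V^L$ that minimizes $\max_{|S|\le t}\min_{\ell}\operatorname{err}(r_{v_\ell},S)$.
> 3. Return $r_{v_1},\dots,r_{v_L}$.

If $L\le t$, all selected nodes may be Byzantine. We show that they can nevertheless be chosen so that one of their rankings has small error.

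**Lemma 2.** *Fix a profile and let $\Delta=100\,m^2\ln k/(kL)$. Draw $v_1,\dots,v_L$ independently and uniformly from $V$. With probability at least $1-e^{-L/20}$, every $S$ with $|S|\le t$ satisfies $\min_\ell\operatorname{err}(r_{v_\ell},S)<\Delta$.*

*Proof.* We may assume $\Delta\le m^2$. For an ordered pair $e=(c,c')$ of distinct candidates, let $D(e)$ be the set of nodes that rank $c'\succ c$. Then
$$\operatorname{err}(r_v,S)=|\{e: v\in D(e)\subseteq S\}|.$$
Put $u=\lceil 3m^2/\Delta\rceil\le4m^2/\Delta$. For the analysis only, draw a sequence $Q=(e_1,\dots,e_u)$ of independent uniform ordered pairs, independently of the sampled nodes.

For $F\subseteq[u]$ let $D_F=\bigcup_{i\in F}D(e_i)$. Call $F$ a *fingerprint* if $|F|\le6u/k$ and $|D_F|\le t$. Its *container* $K_F$ is the union of $D_F$ and all $D(e_i)$ with $|D(e_i)\setminus D_F|\le n/(6u)$. Thus $|K_F|\le t+n/6\le n/2$. Since $\ln k>1$, the number of fingerprints is at most
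$$\sum_{F\subseteq[u]}k^{6u/k-|F|}=k^{6u/k}(1+1/k)^u\le e^{7u\ln k/k}\le e^{0.28L}.$$

For every $S$ with $|S|\le t$, some container includes all $D(e_i)$ that lie in $S$. To find it, start with $F=\emptyset$. As long as some $D(e_i)\subseteq S$ has more than $n/(6u)$ nodes outside $D_F$, add $i$ to $F$. Since $D_F\subseteq S$, this stops after at most $6u/k$ steps, and the resulting $K_F$ is as required.

Now consider
$$\Phi=\sum_{F\text{ fingerprint}}3^{|\{\ell\,:\,v_\ell\in K_F\}|}.$$
For fixed $Q$, each $v_\ell$ lies in $K_F$ with probability at most $1/2$. Hence $\mathbb E\,\Phi\le e^{0.28L}2^L$.

Call the sample of nodes *bad* if it violates the conclusion of the lemma. Fix a bad sample and a set $S$ that witnesses this. Let $Y$ count the indices $\ell$ for which $v_\ell\in D(e_i)\subseteq S$ holds for some $i$. Each $\ell$ is counted with probability at least $1-(1-\Delta/m^2)^u\ge1-e^{-3}>0.95$. The container for $S$ shows that $\Phi\ge3^Y$, so Jensen's inequality gives $\mathbb E_Q\,\Phi\ge3^{0.95L}$. Therefore
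$$\Pr[\text{bad}]\le\bigl(2e^{0.28}\,3^{-0.95}\bigr)^L\le e^{-L/20}.\qquad\square$$

**Theorem 2.** *Algorithm 1 has error less than $100\,m^2\ln k/(kL)$, and error zero if $L>t$. In particular,*
$$L^*\le\min\bigl\{t+1,\ \lceil100\,m^2\ln k/k\rceil\bigr\}.$$

*Proof.* Lemma 2 shows that Step 2 has a choice with the stated error. An error below $1$ is zero. If $L>t$, Step 2 can choose $t+1$ distinct nodes, one of which lies outside $S$. $\square$

## 5 Lower Bounds for Arbitrary Shortlists

A protocol may list rankings that no node has submitted. The following theorem limits what it can gain from this.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $1\le L\le t$, and put*
$$\kappa=\frac{n}{t+1-L},\qquad M=C\,\kappa^{7/2}\sqrt L\,\log^2(\kappa L).$$
*If $m\ge M$, then*
$$\operatorname{Err}(L)\ \ge\ \frac{m^2}{16M^2}\ =\ \frac{m^2}{16\,C^2\kappa^7L\log^4(\kappa L)}.$$

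Note that $k\le\kappa$, and that $\kappa\le2k$ when $L\le t/2$.

To see the difficulty, observe that the adversary can spend only $t/L$ nodes per list member on average. It would like every ranking to reverse a pair that has few dissenters. A Condorcet cycle forces this, but offers only $m$ such pairs. A complete bipartite graph offers $m^2/4$ pairs, but a ranking can respect all of them.

We connect many bipartite graphs so that a ranking has only two options. It can reverse a pair with few dissenters, and is then cheap to invalidate on its own. Otherwise it must rely on many different large groups of nodes. A small random selection of these groups invalidates almost all rankings of the second kind at once.

### 5.1 Profiles from Labelled Digraphs

We work with loopless digraphs in which each arc has a *label*, a subset of $V$. The label of $(c,c')$ lists the nodes that are allowed to rank $c'\succ c$. A ranking of the vertices *reverses* this arc if it ranks $c'\succ c$. Every ranking reverses at least one arc of every directed cycle.

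**Definition 3.** A labelled digraph is *covering* if the union of the labels on every directed cycle is $V$. A set $S$ *refutes* a ranking if the ranking reverses an arc whose label is contained in $S$. A covering digraph is *$L$-hard* if, for every list of at most $L$ rankings of its vertices, some $S$ with $|S|\le t$ refutes all members.

**Lemma 3.** *If there is an $L$-hard digraph with $m_0\le m$ vertices, then $\operatorname{Err}(L)\ge m^2/(16m_0^2)$.*

*Proof.* Since the digraph is covering, the arcs whose labels omit a given node $v$ form an acyclic graph. Let $v$ order the vertices by a topological order of this graph. Replace each vertex by $b=\lfloor m/m_0\rfloor\ge m/(2m_0)$ candidates, its *clones*, which every node ranks consecutively. The remaining candidates are ranked last. This defines a profile.

Given a ranking $r$ of all candidates, represent each vertex by its $\lceil b/2\rceil$-th highest clone in $r$. Let $\bar r$ be the resulting order of the vertices. Suppose that $S$ refutes $\bar r$ through the arc $(c,c')$. Every node outside $S$ ranks all clones of $c$ above all clones of $c'$. In $r$, the representative of $c'$ is above that of $c$. At least $b/2$ clones of $c'$ are at or above their representative, and at least $b/2$ clones of $c$ are at or below theirs. Hence $\operatorname{err}(r,S)\ge b^2/4\ge m^2/(16m_0^2)$.

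For any list of at most $L$ rankings $r$, one set of at most $t$ nodes refutes all the orders $\bar r$. Lemma 1 completes the proof. $\square$

### 5.2 A Grid of Nodes

Fix an integer $q\ge2$. Distribute the nodes over the cells of a $q\times q$ grid, with at most $\lceil n/q^2\rceil$ nodes per cell. Cells may be empty. For $z\in[q]$, the *cross* $X_z$ is the set of nodes in row $z$ or column $z$. Each node lies in at most two crosses.

Every arc we construct is assigned one of two types:

- a *light arc* is labelled by the nodes of one cell, or by the empty set;
- a *$z$-arc*, for $z\in[q]$, is labelled by $X_z$.

**Lemma 4.** *For every nonempty $I\subseteq[q]$ there is a tree $T(I)$, directed away from its root, with at most $2|I|\lceil\log q\rceil$ vertices and one leaf for each $x\in I$. The path from the root to leaf $x$ consists of exactly one $z$-arc for each $z\in I\setminus\{x\}$.*

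*Proof.* If $|I|=1$, take a single vertex. Otherwise split $I$ into $I_1$ and $I_2$, with sizes differing by at most one. From a new root, draw a path to the root of $T(I_1)$ that has one $z$-arc for each $z\in I_2$. Draw a second path to the root of $T(I_2)$ that has one $z$-arc for each $z\in I_1$. The path property follows by induction. The recursion has at most $\lceil\log q\rceil$ levels, and each level adds at most $|I|$ arcs. $\square$

For nonempty $I,J\subseteq[q]$ we define the *box* $B(I,J)$. Take a copy of $T(I)$ and a disjoint copy of $T(J)$, and turn all arcs of the latter toward its root. For all $x\in I$ and $y\in J$, add a light arc from leaf $x$ of the first tree to leaf $y$ of the second, labelled by the cell $(x,y)$. The two roots are the *entry* and the *exit*.

A box is acyclic. It has exactly one path from entry to exit for each $(x,y)\in I\times J$, which we call the $(x,y)$-path:
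$$\text{entry}\ \xrightarrow{\ z\text{-arcs},\ z\in I\setminus\{x\}\ }\ x\ \xrightarrow{\ \text{cell }(x,y)\ }\ y\ \xrightarrow{\ z\text{-arcs},\ z\in J\setminus\{y\}\ }\ \text{exit}.$$
The labels on this path cover every node in a cell $(x',y')\in I\times J$. If $x'\ne x$, the first segment covers it. If $y'\ne y$, the last segment does. Otherwise the light arc does.

For a partition $\pi=\{I_1,\dots,I_g\}$ of $[q]$ into nonempty parts, the *ring* $R(\pi)$ consists of disjoint copies of the $g^2$ boxes $B(I_\alpha,I_\beta)$ in any cyclic order. The exit of each box is joined to the entry of the next by a light arc with empty label. We say that $\pi$ *separates* a set $Z\subseteq[q]$ if each part contains at most one element of $Z$.

**Lemma 5.** *The ring $R(\pi)$ is covering and has at most $4gq\lceil\log q\rceil$ vertices. If $\pi$ separates $Z$, then $R(\pi)$ has a directed cycle that contains no $z$-arc with $z\in Z$.*

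*Proof.* Since the boxes are acyclic, every directed cycle goes around the ring and crosses each box from entry to exit. Its labels cover the nodes of every rectangle $I_\alpha\times I_\beta$, and hence all of $V$. Each tree $T(I_\alpha)$ is used $2g$ times, so Lemma 4 gives the vertex bound.

If $\pi$ separates $Z$, choose $x_\alpha\in I_\alpha$ with $Z\cap I_\alpha\subseteq\{x_\alpha\}$. The cycle that takes the $(x_\alpha,x_\beta)$-path in each box $B(I_\alpha,I_\beta)$ is as required. $\square$

We can now force the two options described above.

**Lemma 6.** *For all integers $q\ge2$ and $j\ge1$ there is a covering digraph $G(q,j)$ with at most $4j^3q\lceil\log q\rceil^2$ vertices such that every ranking of its vertices*

1. *reverses a light arc, or*
2. *reverses $z$-arcs for more than $j$ different values of $z$.*

*Proof.* The nonempty fibres of a uniformly random map $[q]\to[j^2]$ form a partition with at most $j^2$ parts. It fails to separate a given set of size $\min\{j,q\}$ with probability at most $\binom j2/j^2<1/2$. There are at most $q^j$ such sets. By a union bound, there is a family of $j\lceil\log q\rceil$ partitions in which each of these sets is separated by some member. The same then holds for every subset of $[q]$ of size at most $j$.

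Let $G(q,j)$ be the disjoint union of the rings of these partitions, all built on the same grid. By Lemma 5 it is covering and has the stated size.

Given a ranking, let $Z$ be the set of all $z$ for which it reverses a $z$-arc anywhere in $G(q,j)$. Suppose $|Z|\le j$. Some partition separates $Z$, so Lemma 5 gives a cycle with no $z$-arc for any $z\in Z$. The ranking reverses an arc of this cycle. By the definition of $Z$, that arc is light. $\square$

### 5.3 Choosing the Byzantine Nodes

A random selection of crosses refutes most rankings of the second kind, but not all. We deal with the survivors on further copies of the construction. Later copies get a smaller share of the Byzantine nodes, but they face far fewer rankings, so the bounds on their sizes decrease geometrically.

*Proof of Theorem 3.* Let $h=\lfloor\log_{512}L\rfloor$. For $i=0,\dots,h$, put
$$L_i=\frac L{512^i},\qquad\kappa_i=2^i\kappa,\qquad q_i=\bigl\lceil2\sqrt{\kappa_iL_i}\,\bigr\rceil,\qquad j_i=\lceil112\,\kappa_i\rceil.$$
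Let $G$ be the disjoint union of the digraphs $G_i=G(q_i,j_i)$, each with its own grid on the node set $V$. Then $G$ is covering. Appendix A verifies that it has at most $M$ vertices for $C=4\cdot10^8$. By Lemma 3, it remains to show that $G$ is $L$-hard.

Fix a list $\mathcal L_0$ of at most $L$ rankings of the vertices of $G$. We build $S$ in stages $0,\dots,h$. At the start of stage $i$ we have a sublist $\mathcal L_i$ with $|\mathcal L_i|\le L_i$, and all other members are already refuted. We apply Lemma 6 to the restriction of each member of $\mathcal L_i$ to $G_i$.

*Members that reverse a light arc of $G_i$.* Suppose there are $a_i\le L_i$ of them. For each one, add the label of one such arc to $S$. This refutes them all, and the number of nodes added is at most
$$a_i\left\lceil\frac n{q_i^2}\right\rceil\le a_i+\frac{L_i\,n}{4\kappa_iL_i}=a_i+\frac n{4\kappa_i}.$$

*The other members.* Each of these reverses $z$-arcs of $G_i$ for more than $j_i$ values of $z$. Select each $z\in[q_i]$ independently with probability $p=1/(16\kappa_i)$. Let $U$ be the number of nodes in the selected crosses. Let $W$ be the number of these members for which none of their values $z$ is selected. Then
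$$\mathbb E\,U\le2pn=\frac n{8\kappa_i},\qquad\mathbb E\,W\le L_i(1-p)^{j_i}\le e^{-7}L_i<\frac{L_i}{1024}.$$
By Markov's inequality, $\Pr[U>n/(4\kappa_i)]\le1/2$ and $\Pr[W>L_i/512]<1/2$. Fix a selection for which neither event occurs, and add its crosses to $S$. This refutes all of these members except possibly the $W$ counted above, which form $\mathcal L_{i+1}$.

After the last stage, $|\mathcal L_{h+1}|\le L/512^{h+1}<1$, so the whole list is refuted. Each member is counted in at most one $a_i$. Therefore
$$|S|\le L+\sum_{i=0}^h\frac n{2^{i+1}\kappa}<L+\frac n\kappa=t+1.$$
Thus $|S|\le t$, and $G$ is $L$-hard. $\square$

The Byzantine nodes in this argument follow the protocol, so signatures or a broadcast channel would not help.

### 5.4 Consequences

The following statements combine Theorems 2 and 3. Their proofs are in Appendix B.

**Corollary 1.** *For every fixed $k>3$ there is a constant $C_k$ such that, for $2\le L\le t/2$ and $m\ge C_k\sqrt L\log^2L$,*
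$$\Omega\!\left(\frac{m^2}{L\log^4L}\right)\le\operatorname{Err}(L)\le O\!\left(\frac{m^2}L\right).$$

**Corollary 2.** *For all $n>3t\ge3$ and $m\ge2$, with an absolute implied constant,*
$$L^*=\Omega\!\left(\min\left\{t,\ \frac{m^2}{k^7\log^4m}\right\}\right).$$
*Moreover, for fixed $k>3$ and $\delta\in(0,1)$ there is a constant $C_{k,\delta}$ such that $L^*>(1-\delta)t$ whenever $m\ge C_{k,\delta}\sqrt t\log^2t$.*

The bound also has a form that does not mention protocols. Given a distribution $\mu$ on rankings, a *weak $\varepsilon$-net* is a set of rankings that contains a linear extension of every poset whose linear extensions have total probability at least $\varepsilon$.

**Corollary 3.** *Fix $\varepsilon\in(0,1)$. Every distribution on the rankings of $m$ candidates has a weak $\varepsilon$-net of size $O(m^2)$. Some distribution requires size $\Omega(m^2/\log^4m)$.*

## 6 Discussion and Future Work

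For a constant fraction of Byzantine nodes, we determined up to logarithmic factors how long a deterministic shortlist must be to contain a Pareto-valid ranking. In the range of Corollary 1, we did the same for the error of shorter lists. In both cases, selecting submitted rankings is nearly optimal in the worst case. The lower bounds concern guarantees that always hold. If a trusted coin is tossed after the faults and inputs are fixed, a single random input is Pareto-valid with probability at least $1-1/k$.

Two gaps remain. We do not know whether some loss like the factor $\log^4L$ is necessary, and we have not determined the dependence on $k$ when $k$ grows. Theorem 2 is not the best possible in $k$ for $L=1$. The pairs with at most $t$ dissenters form no cycle shorter than $k$, so the feedback arc set bound of Fox, Keevash and Sudakov [7] gives $\operatorname{Err}(1)=O(m^2/k^2)$. It would also be useful to find the list of Theorem 2 deterministically in polynomial time.

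## A The Number of Vertices in Theorem 3

For $0\le i\le h$ we have $L_i\ge1$ and $\kappa_i>3$. Since $\kappa_iL_i=\kappa L/256^i$, it follows that
$$2\le q_i\le\frac{3\sqrt{\kappa L}}{16^i},\qquad j_i\le113\cdot2^i\kappa,\qquad\lceil\log q_i\rceil\le\log\bigl(6\sqrt{\kappa L}\bigr)\le3\log(\kappa L).$$
By Lemma 6, the number of vertices of $G$ is at most
$$\sum_{i=0}^h4\cdot113^3\,8^i\kappa^3\cdot\frac{3\sqrt{\kappa L}}{16^i}\cdot9\log^2(\kappa L)\ \le\ 216\cdot113^3\,\kappa^{7/2}\sqrt L\,\log^2(\kappa L).$$
Finally, $216\cdot113^3<4\cdot10^8$.

## B Proofs of the Corollaries

*Proof of Corollary 1.* Here $\kappa\le2k$, so $M\le C_k\sqrt L\log^2L$ for a suitable $C_k$. Apply Theorems 2 and 3. $\square$

*Proof of Corollary 2.* Put
$$x=\min\left\{\frac t2,\ \frac{m^2}{2^{11}C^2k^7\log^4m}\right\},\qquad L=\lfloor x\rfloor.$$
We show that $L^*>x$. This is clear if $L=0$. Otherwise $\kappa\le2k$ and $\kappa L\le m^2$, so
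$$M^2\le C^2(2k)^7L\,(2\log m)^4\le m^2.$$
Theorem 3 gives $\operatorname{Err}(L)>0$. Since $\operatorname{Err}$ is nonincreasing, $L^*\ge L+1>x$.

For the second statement take $L=\lfloor(1-\delta)t\rfloor$. We may again assume $L\ge1$, and hence $t\ge2$. Now $\kappa\le k/\delta$, so $M\le C_{k,\delta}\sqrt t\log^2t$ for a suitable constant. Theorem 3 gives $L^*\ge L+1>(1-\delta)t$. $\square$

*Proof of Corollary 3.* There are at most $2^{m^2}$ posets on the candidates. A sample of $\lceil m^2/\varepsilon\rceil$ rankings from $\mu$ misses a fixed set of probability at least $\varepsilon$ with probability at most $e^{-m^2}$. A union bound gives the upper bound.

For the lower bound, fix an integer $k\ge4$ with $1-1/k\ge\varepsilon$, and let $t=m^2$ and $n=kt$. By Lemma 1 and Corollary 2, there is a profile on which every list with error zero for all $|S|\le t$ has length $\Omega(m^2/\log^4m)$. Let $\mu$ be the distribution of the ranking of a uniformly random node. For $|S|\le t$, the pairs that are unanimous outside $S$ form a poset. Its linear extensions are exactly the rankings with $\operatorname{err}(r,S)=0$, and they have probability at least $1-1/k\ge\varepsilon$. Every weak $\varepsilon$-net for $\mu$ is therefore a list with error zero. $\square$

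We close by justifying the bound on the Radon number quoted in Section 3. The convex hull of a set of rankings consists of the linear extensions of its unanimous pairs. Suppose that every split of a set of $s$ rankings into two nonempty parts gives disjoint hulls. Then, for each split, the unanimous pairs of the two parts together contain a simple cycle. Mark each arc of this cycle with a part that is unanimous on it. The marked cycle determines the split, because the first part consists of exactly those rankings in the set that agree with all arcs marked "first". There are at most $2(2m)^m$ marked cycles, so $2^s-2\le2(2m)^m$ and $s=O(m\log m)$.
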